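# Minimax limits of tail-adaptive doubly robust estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Extrapolating a fitted Pareto tail can estimate an infinite-variance mean faster than averaging does. I determine how much of this gain survives for an average treatment effect with an unknown propensity score. The data are i.i.d., with uniform covariates, ignorability, overlap and bounded outcome regressions. The nonnegative potential outcomes have generalized Pareto marginal laws, exactly or up to a second-order remainder, with tail indices at most $\xi\in(1/2,1)$.

In the exact model, a known propensity gives root-$n$ risk. With black-box propensity and regression estimates accurate to $n^{-1/4}$ in $L^2$, the minimax risk has order $n^{-1/(4\xi)}$, and root-$n$ risk requires one of the two estimates to be root-$n$ accurate by itself. If instead the regressions are affine and the propensity is $s$-Hölder in $d$ dimensions, root-$n$ risk is possible exactly when $s\ge d/2$. For every second-order exponent, I obtain the minimax rates of both problems up to constants, apart from a logarithmic gap at one value of $s$.

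## 1 Introduction

Heavy tails and confounding each have a standard remedy. When the tail index $\xi$ exceeds one half, averaging converges at rate $n^{-(1-\xi)}$, and replacing the largest observations by a fitted tail improves on this (Peng, 2001; Johansson, 2003). When the propensity and the outcome regression are estimated with errors $\epsilon$ and $\delta$, a doubly robust score reduces the bias to $\epsilon\delta$ (Robins et al., 1994; Chernozhukov et al., 2018). Ardakani (2026) puts tail conditions on the marginal laws of the potential outcomes and proposes a tail-adaptive doubly robust estimator. Its stated error bound adds a tail-estimation term to $\epsilon\delta$. I ask whether any estimator can combine the optimal tail rate with the product remainder in this way.

Earlier work treats the two difficulties separately or gives sufficient conditions. In the structure-agnostic framework of Balakrishnan et al. (2023), Jin and Syrgkanis (2025) prove that $\epsilon\delta+n^{-1/2}$ is the minimax rate for the average treatment effect (ATE) with binary outcomes. Robins et al. (2009, 2017) study Hölder nuisances and binary outcomes, where the root-$n$ threshold concerns the sum of the two smoothness indices. These are the closest minimax results. For heavy tails, Hall and Welsh (1984) give lower bounds for tail parameters, and Hill and Chaudhuri (2024) study bias-corrected trimming of inverse probability weighted averages. Deuber et al. (2024) and Carl et al. (2026) extrapolate the marginal tails of potential outcomes to estimate extreme quantile effects, assuming a sufficiently accurate propensity estimate. I know of no earlier lower bound on how nuisance error interacts with tail extrapolation.

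I obtain three results under Assumption 1 below. First, the black-box minimax risk contains a term that is not a product of nuisance errors:
$$\min\{\epsilon^{2-1/\xi}\,n^{-(1-\xi)/(2\xi)},\ n^{-(1-\xi)}\}.$$
Improving the regression estimate does not reduce this term until $\delta$ itself falls below it. Second, the obstruction persists with a correctly specified affine regression and a Hölder propensity. The lower bound here uses a cascade that hides a change in the mean by passing it through about $\log n$ outcome levels. Third, estimators tuned to the model class attain both bounds, up to a logarithmic factor at one smoothness value. All lower bounds hold with known tail indices.

## 2 Generalized Pareto potential outcomes

The observations $(X_i,W_i,Y_i)$, $i=1,\dots,n$, are i.i.d., with $Y=Y(W)$ and $n\ge4$. The target is $\theta=\mathbb E[Y(1)-Y(0)]$. Write
$$e(x)=\mathbb P(W=1\mid X=x),\qquad \mu_w(x)=\mathbb E[Y(w)\mid X=x],\qquad S_w(y)=\mathbb P(Y(w)>y).$$
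Fix $\xi\in(1/2,1)$, and put $a=1/\xi\in(1,2)$ and $m=1/(a-1)>1$. Also fix finite constants $\bar a\ge a$, $A>0$, $M\ge3m$ and $\eta\in(0,1/4]$, and a second-order exponent $\kappa\in(0,\infty]$.

**Assumption 1.** (a) $X$ is uniform on $[0,1]^d$. (b) $\{Y(0),Y(1)\}\perp\!\!\!\perp W\mid X$ and $\eta\le e\le1-\eta$. (c) $Y(w)\ge0$ and $\mu_w\le M$. (d) For $w=0,1$ there are $\alpha_w\in[a,\bar a]$ and $\ell_w\in[1/2,2]$ such that
$$|S_w(y)-(1+y/\ell_w)^{-\alpha_w}|\le A(1+y)^{-\alpha_w-\kappa},\qquad y>0 .$$

The tail indices $1/\alpha_w$ are unknown and may differ between arms. When $\kappa=\infty$ the right side is zero, so each potential outcome is exactly generalized Pareto. Part (d) restricts only the marginal laws, as do the tail conditions of Ardakani (2026).

**Definition 1.** The minimax risk of a class of laws is $\inf_{\hat\theta}\sup_P\mathbb E_P|\hat\theta-\theta|$.

(i) Given fixed functions $\hat e$ with values in $[\eta,1-\eta]$ and $\hat\mu_0,\hat\mu_1$ with values in $[0,M]$, consider the laws satisfying Assumption 1 with $\|e-\hat e\|_2\le\epsilon$ and $\max_w\|\mu_w-\hat\mu_w\|_2\le\delta$. The estimator may use these pilot functions. Let $R_n(\epsilon,\delta)$ be the supremum of the minimax risk over pilots for which the class is nonempty.

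(ii) For $s,L>0$, let $R_n^s$ be the minimax risk over the laws satisfying Assumption 1 for which $\mu_0,\mu_1$ are affine and $e-1/2$ has $s$-Hölder norm at most $L$.

The rates are expressed through
$$\sigma_0=\frac{\kappa}{a+2\kappa},\qquad \gamma_0=\frac{a-1+\kappa}{a+2\kappa}=1-\xi+(2\xi-1)\sigma_0,\qquad u_0=n^{1/(a+2\kappa)} .$$
For $\kappa=\infty$, read $\sigma_0=\gamma_0=1/2$ and $u_0=1$. In all cases
$$u_0^{1-a/2}n^{-1/2}=n^{-\sigma_0}u_0^{1-a}=n^{-\gamma_0}.\tag{1}$$
For problem (i), define
$$r_n(\epsilon,\delta)=\min\{\delta,\ \epsilon\delta+n^{-\gamma_0}+\chi_n(\epsilon)\},\qquad \chi_n(\epsilon)=\min\{\epsilon^{2-a}n^{-(a-1)/2},\ n^{-(1-\xi)}\}.\tag{2}$$
For problem (ii), put $\sigma=s/d$ and
$$\gamma_1=1-\xi+(2\xi-1)\sigma,\qquad \gamma_2=\frac{2\sigma\gamma_0}{\sigma+\sigma_0},\qquad 
\gamma(\sigma)=\begin{cases}\max(\gamma_1,\gamma_2),&\sigma<\sigma_0,\\ \gamma_0,&\sigma\ge\sigma_0.\end{cases}\tag{3}$$
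For $\sigma<\sigma_0$, both $\gamma_1$ and $\gamma_2$ are less than $\gamma_0$. In this range $\gamma_1>\gamma_2$ exactly when $\sigma$ is below
$$\sigma_*=\frac{a-1}{2-a}=\frac{1-\xi}{2\xi-1}.$$
Constants $c,C$ depend only on the fixed model parameters, never on $n$, $\epsilon$ or $\delta$. In the lower bounds, the small constant $c$ is chosen last.

### 2.1 Hidden confounding patterns and minimax bounds

The constructions use three ingredients: bumps that change the mean at a chosen outcome level, a pair of admissible marginal laws, and a device for concealing their difference.

Let $\psi=4(\mathbf 1_{(3/2,2]}-\mathbf 1_{[1,3/2]})$ and $\psi_u(y)=u^{-2}\psi(y/u)$. If $p(y)\asymp(1+y)^{-a-1}$ and $u\ge1$, then $f=\psi_u$ satisfies
$$\int f=0,\qquad \int yf(y)\,dy=1,\qquad |f|\le Cu^{a-1}p,\qquad \int f^2/p\le Cu^{a-2}.\tag{4}$$
I call any function satisfying (4) a *bump at level $u$*. Because $a<2$, higher bumps are harder to detect.

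**Lemma 1.** *Let $y_0\ge1$ and $0<\Delta\le c\,y_0^{1-a-\kappa}$, with $c$ small. If $\kappa=\infty$, let $y_0=1$ and $0<\Delta\le c$. There are a density $p\asymp(1+y)^{-a-1}$ with mean $m$ and a bump $f$ at level $y_0$ such that $p\pm\Delta f$ are densities satisfying Assumption 1(d) with exponent $a$.*

*Proof.* Let $q_\ell(y)=a\ell^a(\ell+y)^{-a-1}$, a generalized Pareto density with mean $\ell m$.

For $\kappa<\infty$, take $p=q_1$ and $f=\psi_{y_0}$. Then $\Delta|f|\le Cc\,p\le p$. The survival function changes only on $[y_0,2y_0]$, and by at most $2\Delta/y_0\le2c\,y_0^{-a-\kappa}$.

For $\kappa=\infty$, define $p$ and $f$ by $p\pm\Delta f=q_{1\pm\Delta/m}$. The two integral identities in (4) hold. Since $\partial_\ell\log q_\ell(y)$ is bounded uniformly in $y>0$ and $\ell\in[1/2,2]$, we also have $|f|\le Cp$. ∎

The concealing device is a mixture over random signs on small cells. This technique comes from Birgé and Massart (1995) and Robins et al. (2009). The version below allows several cell sizes and keeps the marginal law of $Y(1)$ exactly prescribed.

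Fix a nonzero smooth function $\phi$ with compact support in $(0,1)^d$, such that $|\phi|\le1$ and $\phi$ changes sign under $x_1\mapsto1-x_1$. Choose the following objects.

- Disjoint cubes $E_1,\dots,E_J\subset[0,1]^d$ with volumes $v_j$. The remaining set $E_0$ has volume $v_0$.
- A division of each $E_j$, $j\ge1$, into congruent cubic cells of volume $1/k_j$, where $k_j\ge n$.
- Densities $p$ and $p_0,\dots,p_J$ with finite means, such that $p_j\ge p/2$ and $\sum_{j\ge0}v_jp_j=p$.
- Amplitudes $\zeta_j\in(0,1/4]$, and functions $h,g_1,\dots,g_J$ of $y$, each with integral zero.

Give each cell $Q$ a sign $\lambda_Q$. Set $z(x)=\lambda_Q\phi_Q(x)$ on $Q$, where $\phi_Q$ is $\phi$ translated and dilated to $Q$ with its height unchanged. Put
$$\tau_j=\int\frac{\phi^2}{1-\zeta_j^2\phi^2}\asymp1,\qquad \tilde g_j=\frac{g_j}{\tau_jv_j\zeta_j}.$$
For $x\in E_j$, $j\ge1$, define the propensity and the conditional density of $Y(1)$ by
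$$e(x)=\frac{1+\zeta_jz(x)}2,\qquad p^\pm(y\mid x)=p_j(y)\pm h(y)\mp\frac{z(x)}{1+\zeta_jz(x)}\,\tilde g_j(y).\tag{5}$$
On $E_0$, use $e=1/2$ and $p_0\pm h$. Let $Y(0)$ be independent of $X$, with survival function $(1+y)^{-\alpha_0}$ for any fixed $\alpha_0\in[a,\bar a]$. Draw $W$ independently of the potential outcomes given $X$. Assumption 1(a)–(b) then hold.

**Lemma 2.** *There is $c_0>0$, depending only on $\phi$, with the following property. Suppose that*
$$|h|\le c_0p,\qquad |g_j|\le c_0v_j\zeta_jp_j\quad(1\le j\le J),\tag{6}$$
$$n\int\frac{h^2}{p}+\sum_{j=1}^J\frac{n^2}{v_jk_j}\int\frac{g_j^2}{p}\le c_0.\tag{7}$$
*Then (5) defines probability laws. For every choice of cell signs, $Y(1)$ has marginal density $p\pm(h+\sum_jg_j)$. Every estimator of $\theta$ has risk at least $\frac12|\int y\,(h+\sum_jg_j)\,dy|$ under one of these laws.*

*Proof.* For small $c_0$, (6) gives $|h|,|\tilde g_j|\le p_j/4$. Since $|z/(1+\zeta_jz)|\le4/3$, the functions in (5) are densities. The symmetry of $\phi$ gives
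$$\int_{E_j}\frac{z}{1+\zeta_jz}\,dx=\frac{v_j}2\int\Big(\frac{\phi}{1+\zeta_j\phi}-\frac{\phi}{1-\zeta_j\phi}\Big)=-v_j\zeta_j\tau_j ,$$
which proves the formula for the marginal density.

Let $\mathbb Q_\pm$ be the law of the sample when the cell signs are independent and uniform. The parameter $\theta$ is constant under each mixture, and its two values differ by $2|\int y(h+\sum_j g_j)\,dy|$. By Le Cam's two-point inequality, it suffices to prove $\mathrm{TV}(\mathbb Q_+,\mathbb Q_-)\le1/2$.

First delete $h$ from (5). For fixed signs, the conditional density that remains is at least $2p_j/3\ge p/3$. The deletion therefore costs at most $3\int h^2/p$ in chi-square divergence per observation. By Pinsker's inequality, it moves each mixture by at most $\sqrt{3c_0}$ in total variation.

Now take $h=0$. Use as reference the law with $e=1/2$ and conditional densities $p_j$. An observation in a cell $Q\subset E_j$ has likelihood ratio $1+\lambda_Q(U\mp V)$, where
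$$U=\zeta_j\phi_Q(X)(2W-1),\qquad V=\phi_Q(X)\,W\,\tilde g_j(Y)/p_j(Y).$$
Given $X$, the variables $1,U,V$ are orthogonal under the reference law, because $\int\tilde g_j=0$. Moreover,
$$|U|,|V|\le\tfrac14,\qquad \mathbb E[U^2\mid X]\le\zeta_j^2,\qquad \mathbb E[V^2\mid X]\le I_j:=\int\tilde g_j^2/p .$$

Condition on all the covariates, whose law is the same under both mixtures. The cells are then independent. A cell containing $N$ observations has likelihood ratios
$$\mathcal L_\pm=\frac12\sum_{\lambda\in\{-1,1\}}\prod_{i=1}^N\{1+\lambda(U_i\mp V_i)\}\ge2^{-N}.$$
Expanding the products gives
$$\mathcal L_--\mathcal L_+=2\sum_{F,F'}\prod_{i\in F}U_i\prod_{i\in F'}V_i ,$$
where $F$ and $F'$ range over disjoint sets, both of odd size. The sum is empty if $N<2$. Otherwise it has at most $3^N$ orthogonal terms, each with second moment at most $\zeta_j^2I_j$. Hence the cell's squared Hellinger distance satisfies
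$$\mathbb E\big(\sqrt{\mathcal L_+}-\sqrt{\mathcal L_-}\big)^2\le 6^N\mathbf 1\{N\ge2\}\,\zeta_j^2I_j .$$
Here $N$ is binomial with parameters $(n,1/k_j)$, and $k_j\ge n$. Thus
$$\mathbb E[6^N\mathbf 1\{N\ge2\}]\le\mathbb E\Big[\binom N26^N\Big]=\binom n2\frac{36}{k_j^2}\Big(1+\frac5{k_j}\Big)^{n-2}\le\frac{Cn^2}{k_j^2}.$$
Squared Hellinger distance is subadditive over independent cells, and $E_j$ has $v_jk_j$ cells. The total is therefore at most
$$C\sum_j\frac{v_jn^2\zeta_j^2I_j}{k_j}\le C\sum_j\frac{n^2}{v_jk_j}\int\frac{g_j^2}p\le Cc_0 .$$
Taking $c_0$ small completes the proof. ∎

If $\int yg_j(y)\,dy=0$, then $g_j$ changes the marginal law of $Y(1)$ and leaves the regression $\mu_1(x)$ unchanged at every $x$. Information about the regression cannot reveal such a perturbation. Both theorems exploit this fact.

**Theorem 1.** *Under Assumption 1, $R_n(\epsilon,\delta)\ge c\,r_n(\epsilon,\delta)$ for all $\epsilon\in[0,1]$ and $\delta\in[n^{-1/2},1]$.*

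*Proof.* It suffices to prove three lower bounds, of orders $\min(\delta,n^{-\gamma_0})$, $\epsilon\delta$ and $\min(\delta,\chi_n(\epsilon))$. In each construction, $p$ and $f$ come from Lemma 1 and $h+\sum_jg_j=\Delta f$. Assumption 1(d) therefore holds, and Lemma 2 gives risk at least $\Delta/2$. The pilots are $\hat e=1/2$, $\hat\mu_0=\mu_0$, and $\hat\mu_1=\int yp_j(y)\,dy$ on $E_j$. In each case $\hat\mu_1\le2m$ and $|\mu_1-\hat\mu_1|\le\delta\le1$, so Assumption 1(c) holds too.

*(i) The sampling term.* Take $y_0=u_0$, $\Delta=c\min(\delta,n^{-\gamma_0})$, $J=0$ and $h=\Delta f$. Lemma 1 applies because $n^{-\gamma_0}=u_0^{1-a-\kappa}$ for finite $\kappa$. By (1) and (4), $|h|\le Cc\,p$ and $n\int h^2/p\le Cc^2$. The regression differs from its pilot by $\Delta$.

*(ii) The product term.* Suppose $\epsilon>0$. Take $y_0=1$, $\Delta=c\epsilon\delta$, $J=1$ and $E_1=[0,1]^d$. Set $p_1=p$, $\zeta_1=\epsilon/4$, $h=0$ and $g_1=\Delta f$. Condition (6) holds, and (7) holds once $k_1$ is large enough. Also $|e-\hat e|\le\epsilon$ and $|\mu_1-\hat\mu_1|\le C\Delta/\epsilon\le\delta$.

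*(iii) The interaction term.* If $\epsilon\le n^{-1/2}$, then $\chi_n(\epsilon)\le n^{-1/2}\le n^{-\gamma_0}$, and (i) suffices. Otherwise put $u=\min(n\epsilon^2,n^{1/a})\ge1$, so that $\chi_n(\epsilon)=u^{1-a/2}n^{-1/2}$. Take $y_0=1$, $J=1$ and
$$\Delta=c\min(\delta,\chi_n(\epsilon)),\qquad v_1=\tfrac12u^{1-a},\qquad \zeta_1=\tfrac14(u^a/n)^{1/2}\le\tfrac14 .$$
Then $\|e-\hat e\|_2\le\zeta_1\sqrt{v_1}\le\sqrt{u/n}\le\epsilon$, and $v_1\zeta_1=\chi_n(\epsilon)/8$.

Next concentrate a fixed fraction of the outcomes near level $u$ on $E_1$. Let $q$ be the uniform density on $[u,2u]$, let $\pi=c_1/u$, and set
$$p_1=(1-\pi)p+\pi q,\qquad p_0=p+\frac{v_1\pi}{1-v_1}(p-q).$$
These densities average to $p$. We have $v_1\pi q/(1-v_1)\le c_1u^{-a-1}\mathbf 1_{[u,2u]}$. For a small fixed $c_1\le1/2$, both densities are therefore at least $p/2$, and both have mean at most $2m$. Since $p_1\ge c_1u^{-2}$ on $[u,2u]$, we also have $|\psi_u|\le Cp_1$.

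Finally, set $h=\Delta\psi_u$ and $g_1=\Delta(f-\psi_u)$. Then
$$|g_1|\le C\Delta p_1\le Cc\,v_1\zeta_1p_1,\qquad |h|\le Cc\,(u^a/n)^{1/2}p,\qquad n\int h^2/p\le Cc^2 .$$
Thus (6) holds, and (7) holds for large $k_1$. Because $\int yg_1(y)\,dy=0$, the regression is $\mu_1=\hat\mu_1\pm\Delta$. ∎

For a Hölder propensity, smaller cells force smaller amplitudes, so $k_j$ cannot be sent to infinity. However, a perturbation at a high outcome level affects few observations and can be hidden in larger cells. The next proof therefore moves the change in the mean upward one doubling at a time, with a separate region and cell size for each doubling.

**Theorem 2.** *Under Assumption 1, $R_n^s\ge c\,n^{-\gamma(\sigma)}$ unless $\sigma=\sigma_*<\sigma_0$. In that case $R_n^s\ge c\,n^{-\gamma(\sigma)}(\log n)^{-d-2s}$. These bounds hold even if both regressions are known to be constant.*

*Proof.* Construction (i) above, with $\delta=1$, has a constant propensity and constant regressions. It settles the case $\sigma\ge\sigma_0$. Assume from now on that $\sigma<\sigma_0$, and write $r=n^{-\gamma(\sigma)}>n^{-\gamma_0}$.

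*Outcome levels.* Put
$$y_0=r^{-1/(a-1+\kappa)},\qquad \bar y=(nr^2)^{1/(2-a)},$$
with $y_0=1$ if $\kappa=\infty$. By (1), $1\le y_0\le u_0<\bar y$. Let $y_j=2^jy_0$, and let $J$ be the first index with $y_J\ge\bar y$. Then $1\le J\le C\log n$. Define
$$D(y)=r\,n^\sigma y^{a-1}(\bar y/y)^{\sigma(2-a)} .$$
The definitions give
$$\bar y^{a-1}=(nr^2)^{\sigma_*},\qquad ry_0^{a-1}=r^{\sigma_0/\gamma_0},\qquad r^2y_0^{a-2}=r^{1/\gamma_0},\qquad \gamma_1=\frac{\sigma+\sigma_*}{1+2\sigma_*}.$$
Substituting these identities yields
$$D(\bar y)=(rn^{\gamma_1})^{1+2\sigma_*}\le1,\qquad D(y_0)=(rn^{\gamma_2})^{(\sigma+\sigma_0)/\gamma_0}\le1.\tag{8}$$
The function $D$ is a constant multiple of $y^{(2-a)(\sigma_*-\sigma)}$. By (8), the numbers $D(y_1),\dots,D(y_J)$ form a geometric sequence bounded by $C$. Its ratio does not depend on $n$, and differs from one unless $\sigma=\sigma_*$. Hence
$$\Lambda=\max\Big\{1,\ \sum_{j=1}^JD(y_j)^{1/(d+2s)}\Big\}$$
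is at most $C$ if $\sigma\ne\sigma_*$, and at most $C\log n$ otherwise. Set $\Delta=c\,r\Lambda^{-d-2s}$.

*Regions and cells.* Let $E_j$ have side length $D(y_j)^{1/(d+2s)}/\Lambda$. The side lengths sum to at most one, so the cubes fit disjointly in $[0,1]^d$. Their volumes satisfy
$$v_j^{1+2\sigma}=D(y_j)\Lambda^{-d-2s}.\tag{9}$$
Put
$$\bar k_j=n(\bar y/y_{j-1})^{2-a}v_j^{-2}\ge n\,v_j^{-2},$$
and divide $E_j$ into $\lceil(v_j\bar k_j)^{1/d}\rceil^d$ cells. Then $\bar k_j\le k_j\le2^d\bar k_j$.

Take $\zeta_j=c_2k_j^{-\sigma}$, which is $c_2$ times the $s$-th power of the cell side. Each function $\zeta_j\phi_Q$ has $s$-Hölder norm at most $Cc_2$. The supports are disjoint, so any pair of points involves at most two of these functions. A small fixed $c_2$ therefore makes the Hölder norm of $e-1/2$ at most $L$.

*The cascade.* Obtain $p$ and $f$ from Lemma 1 at level $y_0$, and take every $p_j=p$. Let $f_0=f$ and $f_j=\psi_{y_j}$ for $j\ge1$. Set
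$$g_j=\Delta(f_{j-1}-f_j),\qquad h=\Delta f_J .$$
The sum $h+\sum_jg_j$ telescopes to $\Delta f$, so the marginal laws are admissible. Each $g_j$ has first moment zero, so $\mu_1\equiv m\pm\Delta$.

It remains to check (6) and (7). By (4) and (9),
$$\frac{|g_j|}{v_j\zeta_jp}\le\frac{C\Delta y_j^{a-1}\bar k_j^{\sigma}}{v_j}\le C\,\frac{\Delta}{r}\,\frac{D(y_j)}{v_j^{1+2\sigma}}= Cc .$$
By (4) and (8), $|h|/p\le C\Delta\bar y^{a-1}\le Cc\,D(\bar y)\le Cc$. This proves (6). Since $nr^2\bar y^{a-2}=1$,
$$n\int\frac{h^2}p\le Cc^2,\qquad \frac{n^2}{v_jk_j}\int\frac{g_j^2}p\le\frac{Cn^2\Delta^2y_{j-1}^{a-2}}{v_j\bar k_j}=Cn\Delta^2\bar y^{a-2}v_j\le Cc^2v_j .$$
The volumes sum to at most one, so (7) follows. Lemma 2 gives risk at least $\Delta/2$. ∎

### 2.2 Tail-extrapolated estimator

I describe the estimator of $\theta_1=\mathbb EY(1)$ and drop the arm subscript from $\mu$ and $S$. The control arm is handled in the same way, with $1-W$ and $1-e$, and the two estimates are subtracted. The inputs are a threshold $u\ge1$, a regression pilot $\hat\mu$ with values in $[0,M]$, and a weight function $\omega$ that estimates $1/e$. For a function $Z(x,y)$, write
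$$\hat I(Z)=\frac1n\sum_{i=1}^nW_i\,\omega(X_i)\,Z(X_i,Y_i).$$

*Step 1: truncated doubly robust average.* Estimate $\mathbb E\min(Y(1),u)$ by $\int\hat\mu+\hat I(Z_0)$, where $Z_0=\min(Y,u)-\hat\mu(X)$.

*Step 2: tail fit.* For $y\in[u,2u]$, put $Z_y=\mathbf 1\{Y>y\}$ and $\hat S(y)=\hat I(Z_y)$. Let $\hat G$ be a measurable minimizer of $\int_u^{2u}|\hat S-G|$ over
$$\mathcal G=\{y\mapsto b(y+\ell)^{-\alpha}:\ b\ge0,\ \ell\in[0,2],\ \alpha\in[a,\bar a]\}.$$

*Step 3: extrapolation.* Set
$$\hat\theta_1=\int\hat\mu+\hat I(Z_0)+\int_u^\infty\hat G.\tag{10}$$

Adding a fitted tail to a truncated mean follows Peng (2001) and Johansson (2003). Here the threshold must also respond to the propensity error.

**Lemma 3.** *For $u\ge1$ and $G,\tilde G\in\mathcal G$, we have $\big|\int_u^\infty(G-\tilde G)\big|\le C\int_u^{2u}|G-\tilde G|$.*

*Proof.* The map $G\mapsto G(u\,\cdot)$ sends $\mathcal G$ into itself, so take $u=1$. By homogeneity and symmetry, assume that the leading constants satisfy $1=b\ge\tilde b$. The left side is then bounded. If $\tilde b$ is below a small constant $b_0>0$, the right integral is bounded away from zero, and the claim follows.

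Otherwise both parameter vectors lie in the compact box $[b_0,1]\times[0,2]\times[a,\bar a]$. On this box, the map from $(b,\ell,\alpha)$ to $G\in L^1[1,2]$ is smooth. It is injective because $-G(y)/G'(y)=(y+\ell)/\alpha$. Its derivative is injective because $1$, $(y+\ell)^{-1}$ and $\log(y+\ell)$ are linearly independent.

It follows that $\|G-\tilde G\|_{L^1[1,2]}$ is at least a constant times the parameter distance. Indeed, a convergent sequence of pairs with ratio tending to zero would contradict one of the two injectivity statements. Finally, $\int_1^\infty G=b(1+\ell)^{1-\alpha}/(\alpha-1)$ is Lipschitz on the box. ∎

**Theorem 3.** *Under Assumption 1:*

*(a) $R_n(\epsilon,\delta)\le C\,r_n(\epsilon,\delta)$ for all $\epsilon\in[0,1]$ and $\delta\in[n^{-1/2},1]$.*

*(b) $R_n^s\le Cn^{-\gamma(\sigma)}$ for every $s>0$.*

*The estimators use the parameters of the class, but not $\alpha_w$ or $\ell_w$.*

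*Proof.* Write $I(Z)=\mathbb EZ(X,Y(1))$ and $\bar Z(x)=\mathbb E[Z(X,Y(1))\mid X=x]$. Second moments of $Z$ also refer to $(X,Y(1))$. Let $B(u)=u^{1-a-\kappa}$ for finite $\kappa$, and $B(u)=0$ otherwise.

The generalized Pareto survival function in Assumption 1(d) is an element $G_0\in\mathcal G$, and $\int_u^\infty|S-G_0|\le CB(u)$. The definition of $\hat G$ gives $\int_u^{2u}|\hat G-G_0|\le2\int_u^{2u}|\hat S-G_0|$. By Lemma 3,
$$|\hat\theta_1-\theta_1|\le|\hat I(Z_0)-I(Z_0)|+C\int_u^{2u}|\hat I(Z_y)-I(Z_y)|\,dy+CB(u).\tag{11}$$

We have $\bar Z_0=\mu-\hat\mu-\rho_u$, where $\rho_u(x)=\mathbb E[(Y(1)-u)_+\mid X=x]$. Both $\rho_u$ and $u\bar Z_y$ take values in $[0,M]$, the latter by Markov's inequality. Also $S(y)\le Cy^{-a}$ for $y\ge1$. Thus, for $H=\rho_u$ or $H=u\bar Z_y$ with $y\in[u,2u]$,
$$\|H\|_1\le Cu^{1-a},\qquad \|H\|_2\le Cu^{(1-a)/2},\qquad \mathbb EZ_0^2+u^2\,\mathbb EZ_y^2\le Cu^{2-a}.\tag{12}$$

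*(a)* Take $\omega=1/\hat e$. The bias of $\hat I(Z)$ is $\int(e/\hat e-1)\bar Z$, and its variance is at most $C\,\mathbb EZ^2/n$. The function $e/\hat e-1$ is bounded and has $L^2$ norm at most $C\epsilon$. By (11) and (12),
$$\mathbb E|\hat\theta_1-\theta_1|\le C\big\{\epsilon\delta+\min(\epsilon u^{(1-a)/2},u^{1-a})+B(u)+u^{1-a/2}n^{-1/2}\big\}.\tag{13}$$
Choose $u=\max\{u_0,\min(n\epsilon^2,n^{1/a})\}$. The second and third terms are then at most the fourth, which equals $\max\{n^{-\gamma_0},\chi_n(\epsilon)\}$. Alternatively, $\int(\hat\mu_1-\hat\mu_0)$ has error at most $2\delta$. Using whichever estimator has the smaller bound proves (a).

*(b)* Hölder balls are nested up to a change of radius, so assume $\sigma\le\sigma_0$. Split the sample into four parts of size $\lfloor n/4\rfloor$. Only constants change if this size is again called $n$.

Let $\Pi_k$ be the $L^2$ projection onto piecewise polynomials of degree at most $\lfloor s\rfloor$ on $k$ equal cubes, and let $K_k$ be its kernel. Values of $k$ are rounded up to $d$-th powers, which again affects only constants. Taylor approximation and scaling give
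$$\|e-\Pi_ke\|_\infty\le Ck^{-\sigma},\qquad \sup_x\int K_k(x,x')^2\,dx'\le Ck .$$
Hence $\hat e_k(x)=n^{-1}\sum_iK_k(x,X_i)W_i$ has mean $\Pi_ke(x)$ and variance at most $Ck/n$.

*Weights.* From the first part, compute $\hat e_{k'}$ with $k'\asymp n^{1/(2\sigma+1)}$ and clip it to $[\eta,1-\eta]$. The result $\tilde e$ satisfies
$$\sup_x\mathbb E(\tilde e(x)-e(x))^2\le Cn^{-2\sigma/(2\sigma+1)}.$$
From the second part, compute $\hat e_k$ for some $k$ with $n\le k\le n^{2/(2\sigma+1)}$. Set
$$\omega=2/\tilde e-\hat e_k/\tilde e^{\,2}.$$
This is a split-sample second-order correction of the kind developed by Robins et al. (2017).

*Regression pilot.* Write $\mu(x)=\vartheta^\top\nu(x)$ with $\nu(x)=(1,x^\top)^\top$. From the third part, form
$$\hat\Gamma=\frac1n\sum_iW_i\nu(X_i)\nu(X_i)^\top,\qquad \hat b=\frac1n\sum_iW_i\nu(X_i)\min(Y_i,n^\xi).$$
Let $\hat\vartheta$ minimize $|\hat\Gamma\vartheta'-\hat b|$ over the compact set of $\vartheta'$ with $0\le\vartheta'^\top\nu\le M$, and put $\hat\mu=\hat\vartheta^\top\nu$. By overlap, the least eigenvalue of $\Gamma=\mathbb E\hat\Gamma$ is bounded away from zero. Minimality gives
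$$|\Gamma(\hat\vartheta-\vartheta)|\le2|\hat b-\Gamma\vartheta|+C\|\hat\Gamma-\Gamma\|.$$
The bias and standard deviation of $\hat b$ are both $O(n^{-(1-\xi)})$, and $\mathbb E\|\hat\Gamma-\Gamma\|=O(n^{-1/2})$. Therefore $\mathbb E\|\hat\mu-\mu\|_1\le Cn^{-(1-\xi)}$.

*Risk.* Compute (10) on the fourth part. Condition on the third part, so that each $Z$ in (11) is a fixed function. Given $\omega$, the bias of $\hat I(Z)$ is $\int(e\omega-1)\bar Z$, where
$$e\omega-1=-\Big(1-\frac e{\tilde e}\Big)^2+\frac e{\tilde e^{\,2}}(e-\Pi_ke)-\frac e{\tilde e^{\,2}}(\hat e_k-\Pi_ke).$$
The first two terms contribute at most $Ck^{-\sigma}\|\bar Z\|_1$ in expected absolute value, by the upper limit on $k$. Given $\tilde e$, the third contributes a centered average of the variables $W_i\,\Pi_k(e\bar Z/\tilde e^{\,2})(X_i)$. Its variance is at most $C\,\mathbb EZ^2/n$.

Since $\sup_x\mathbb E\omega(x)^2\le Ck/n$, the expected conditional variance of $\hat I(Z)$ is at most $Ck\,\mathbb EZ^2/n^2$. Using $k\ge n$, we obtain
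$$\mathbb E|\hat I(Z)-I(Z)|\le C\big\{k^{-\sigma}\|\bar Z\|_1+(k\,\mathbb EZ^2)^{1/2}/n\big\}.$$
For $1\le u\le n^\xi$, (11) and (12) now give
$$\mathbb E|\hat\theta_1-\theta_1|\le C\big\{k^{-\sigma}u^{1-a}+u^{1-a/2}\sqrt k/n+B(u)\big\}.\tag{14}$$

Consider the two choices
$$(k,u)=\big(n,\ n^{(1-2\sigma)\xi}\big)\qquad\text{and}\qquad (k,u)=\big(n^{2\sigma_0/(\sigma+\sigma_0)},\ u_0^{2\sigma/(\sigma+\sigma_0)}\big).$$
Both satisfy $k\ge n$, $u\ge1$ and $k^{\sigma+1/2}u^{a/2}=n$. These relations imply the required upper limits on $k$ and $u$, and make the first two terms of (14) equal. Both choices also satisfy $B(u)\le k^{-\sigma}u^{1-a}$, since $\sigma\le\sigma_0$. The resulting bounds are $Cn^{-\gamma_1}$ and, by (1), $Cn^{-\gamma_2}$. Taking the better one proves (b). ∎

**Remark 1.** The interaction term persists if the propensity pilot is uniformly accurate. Replace $\|e-\hat e\|_2$ by $\|e-\hat e\|_\infty$ in Definition 1(i). Theorems 1 and 3(a) then hold with
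$$\chi_n(\epsilon)=\epsilon^{2\xi-1}n^{-(1-\xi)}.$$
For the upper bound, the second term of (13) becomes $\epsilon u^{1-a}$, and one takes $u=\max\{u_0,(n\epsilon^2)^\xi\}$. For the lower bound, constructions (i) and (ii) are unchanged. In (iii), use $u=(n\epsilon^2)^\xi$, $v_1=1$, $p_1=p$ and $\zeta_1=\epsilon/4$. Again $\chi_n(\epsilon)=u^{1-a/2}n^{-1/2}$, and (6) follows from $\Delta u^{a-1}\le c\epsilon$.

**Remark 2.** A conditional tail model restores the additive bound. Suppose in addition that, for all $x$ and all $y\ge1$,
$$|\mathbb P(Y(w)>y\mid X=x)-b_w(x)(y+\ell_w)^{-\alpha_w}|\le A(1+y)^{-\alpha_w-\kappa},$$
with $b_w\ge0$ bounded. Take $\omega=1/\hat e$. Then $\mathbb E\hat S(y)$ is itself within $C(1+y)^{-a-\kappa}$ of an element of $\mathcal G$. So (11) holds with $I(Z)$ replaced by $\mathbb E\hat I(Z)$ and $\theta_1$ replaced by $\int\hat\mu+\int(e/\hat e)(\mu-\hat\mu)$. This last quantity is within $C\epsilon\delta$ of $\theta_1$. Choosing $u=u_0$ gives risk at most $C(\epsilon\delta+n^{-\gamma_0})$. The term $\chi_n$ is thus the cost of restricting only the marginal tail.

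### 2.3 Comparison of rates

Theorems 1 and 3 with $\epsilon=0$ and $\delta=1$ show that the minimax rate with a known propensity is $n^{-\gamma_0}$. With affine regressions and a Hölder propensity, this rate is attainable exactly when $s/d\ge\sigma_0$. The threshold $\sigma_0$ coincides with the Hall–Welsh exponent for estimating the tail index.

The exact model $\kappa=\infty$ gives the simplest statements.

- $R_n(\epsilon,\delta)=O(n^{-1/2})$ if and only if $\min(\epsilon,\delta)=O(n^{-1/2})$.
- $R_n(n^{-1/4},n^{-1/4})\asymp n^{-1/(4\xi)}$, because $1/(4\xi)\ge1-\xi$.
- For $s<d/2$, the minimax exponent with affine regressions is
$$\max\Big\{1-\xi+(2\xi-1)\frac sd,\ \frac{2s}{2s+d}\Big\}.$$

The second entry in this maximum is the exponent of Robins et al. (2009) for an outcome regression with no smoothness. It is the larger entry when $\sigma_*<s/d<1/2$, a range that is nonempty exactly when $\xi>3/4$. In that range, the rate is the same as if the regression were arbitrary, even when it is known to be constant. With uniformly bounded second moments, by contrast, least squares in each arm would give root-$n$ risk for every propensity satisfying overlap.

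Table I evaluates the formulas at the two infinite-variance base indices in the simulations of Ardakani (2026).

**Table I: Minimax exponents for exactly generalized Pareto outcomes**

| Information about the nuisances | $\xi=0.6$ | $\xi=0.8$ |
|---|---|---|
| Known propensity | 0.500 | 0.500 |
| Pilots with $\epsilon=\delta=n^{-1/3}$ | 0.444 | 0.375 |
| Pilots with $\epsilon=\delta=n^{-1/4}$ | 0.417 | 0.313 |
| Affine regressions, $s/d=0.4$ | 0.480 | 0.444 |
| Affine regressions, $s/d=0.1$ | 0.420 | 0.260 |

An entry $\gamma$ means risk of order $n^{-\gamma}$. Entries are computed from (2) and (3). With bounded outcomes, every row would equal 0.500.

## 3 Application to time-varying tails

Consider independent periods, each satisfying Assumption 1, with $n_t$ observations in period $t$. As in Ardakani (2026), let the tail indices be $\beta$-Hölder in time, and impose no other link between periods.

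The lower bounds above carry over to the period effect $\theta_t$, even for estimators that use every period. To see this, apply the construction in period $t$ and hold the other periods at fixed laws with the same two tail indices. The indices are then constant in time, and the other periods carry no information about the hypotheses. The upper bounds use only period $t$. The rates (2) and (3) therefore apply with $n=n_t$, whatever $\beta$ and the number of periods, with the same logarithmic qualification at $\sigma_*$.

This limits the bound $n_t^{-\beta/(2\beta+1)}\log n_t$ stated in Section 2.2 of that paper. Take $\beta=1$, exactly generalized Pareto outcomes, and pilots accurate to $n_t^{-1/4}$ in $L^2$. The product remainder is $n_t^{-1/2}$, yet every estimator has worst-case risk at least $c\,n_t^{-1/(4\xi)}$. For $\xi>3/4$, this exceeds $n_t^{-1/3}\log n_t$ by a power of $n_t$. Marginal tail conditions and a small product remainder therefore cannot deliver that bound uniformly, for any estimator. Pooling periods to estimate the tail index does not help, since the lower bound treats the index as known.

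## 4 Conclusion

Under Assumption 1, tail extrapolation and double robustness do not in general combine additively. An error in the propensity can distort the observed tail while leaving the outcome regression intact, and (2) and (3) measure the resulting loss. A common conditional tail shape removes the interaction term from the black-box bound. Three questions are left open: the logarithmic factor at $s/d=\sigma_*$, adaptation to unknown class parameters, and the Hölder problem with an unknown covariate density.
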